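# Ending the Pricing War: On Delisting in Competitive Multi-Item Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vendors with at most $m$ items each post prices to one buyer, who has a monotone submodular valuation and breaks ties toward larger bundles. Such a game can lack a pure Nash equilibrium. We ask how much welfare a marketplace must give up to create one, if its only power is to delist items.

The answer is a factor of exactly $H_m=1+\frac12+\dots+\frac1m$, for any number of vendors. The marketplace can attain this factor in expectation without knowing the valuation: it draws a catalog by a fixed lottery, and then delists whatever fails to sell. Myopic best responses, started from zero prices, reach an equilibrium within a number of rounds linear in the number of items.

A factor of $1+\ln m$ suffices to make the pure equilibrium unique. For XOS valuations, in contrast, existence alone can cost a factor of $\Omega(\sqrt m)$.

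## 1 Introduction

Suppose that several vendors sell through an online marketplace, each with a line of products, and that a customer buys the bundle she likes best at the posted prices. Lev, Oren, Boutilier and Rosenschein [9] modelled this situation as the *vendor competition game*. They found that even when the customer's valuation is submodular, two vendors with two items each may have no pure Nash equilibrium. They bounded the price of anarchy by $H_m+1$, where $m$ is the length of the longest product line, but this bound covers only games that have a pure equilibrium. Without one, prices keep moving, and welfare can be arbitrarily far from optimal for most of the time [3].

The marketplace usually does not set prices, but it does decide what is listed. Can it end the pricing war by shortening its catalog, and at what cost? We call the worst-case cost the *price of peace*. It is the ratio between the optimal welfare of the original market and the best welfare of a pure equilibrium on any catalog.

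Two remedies follow readily from earlier work. Listing one item per vendor creates an equilibrium, but can lose a factor of $m$. Listing the items that a cartel of all vendors would sell also creates one, but the loss can be logarithmic in the total number of items $n$, even when $m=1$. A third idea is to let the vendors compete and remove the items they choose not to sell. We will see that this can lose a factor linear in $m$.

**Contributions.** We assume throughout that the valuation is monotone and that the buyer breaks ties toward larger bundles. Except in Section 6, the valuation is also submodular.

Our main result is that the price of peace is exactly $H_m$ (Theorem 5.1). Every game, including one with no pure equilibrium, has a catalog with an exact pure equilibrium that retains a $1/H_m$ fraction of the original optimum. A lone monopolist with $m$ items can already force this loss, so instability adds nothing to the worst case.

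The proof uses the discrete game that Lev et al. introduced as an analytical device. We arrange the items in $m$ layers, with no two items of a vendor in the same layer, and imagine a monopolist who sells each layer as a bundle. Whenever a real vendor profits from withdrawing items, the imaginary monopolist profits at least as much (Lemma 4.3).

This leads to a procedure that needs no information about the buyer. The marketplace lists a random set of layers, and afterwards delists every item that fails to sell. From zero prices, myopic best responses reach a pure equilibrium within $n+1$ rounds, and the $H_m$ guarantee holds in expectation throughout (Theorem 5.2). Without the initial lottery, the loss can approach $m/4$ (Proposition 5.3).

We next consider uniqueness. A factor of $1+\ln m$, which is less than $H_m+0.43$, buys a catalog with exactly one pure equilibrium (Theorem 5.5). Uniqueness among coarse correlated equilibria costs exactly $H_n$ in the worst case, even for single-item vendors (Theorem 5.6).

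Finally, for XOS and for subadditive valuations, the price of peace lies between $\sqrt m/2$ and $m$ (Theorem 6.1).

## 2 Previous Work

Babaioff, Nisan and Paes Leme [2] studied vendors with one item each, and showed that an efficient pure equilibrium then exists. They also proved a tight $H_n$ bound on the inefficiency of a monopolist with $n$ items. We apply the harmonic averaging behind that bound to layers instead of items. Our harmonic lower bounds use their valuation and its multi-vendor version from [9].

The closest work is that of Lev et al. [9], from whom we take the model and the discrete price-moderated game. They pass from equilibria of the pricing game to the discrete game. We pass in the other direction, using a condition weaker than equilibrium in the discrete game, and our proofs do not depend on their theorems. Babaioff, Paes Leme and Sivan [3] bound welfare along best-response sequences for identical goods. They also show that no such eventual guarantee holds for heterogeneous goods, even for simple submodular valuations. Theorem 5.2 shows that control of the catalog restores a guarantee, and convergence, when prices start at zero.

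Interventions have been studied in other models. Caragiannis et al. [5] stabilize single-product vendors by subsidies. Zheng and Srikant [12] let a platform choose which single-product sellers to display under logit demand, where an equilibrium exists for every choice. Committing to quantities before competing in prices goes back to Kreps and Scheinkman [7]. Removing players to stabilize a game appears in network bargaining [1], and irrevocably removing strategies is the subject of disarmament games [6]. To our knowledge, the welfare cost of stabilizing the vendor competition game by delisting has not been considered.

## 3 Preliminaries — Vendor Competition on a Catalog

There are $k$ vendors with disjoint nonempty item sets $A_1,\dots,A_k$, each of size at most $m$. Let $A=\bigcup_i A_i$ and $n=|A|$. For $S\subseteq A$, write $S_i=S\cap A_i$, $S_{-i}=S\setminus A_i$ and $S-a=S\setminus\{a\}$.

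**The buyer's valuation.** The valuation $v:2^A\to\mathbb R_+$ is monotone, has $v(\emptyset)=0<v(A)$, and is known to the vendors. Let $v(T\mid S)=v(S\cup T)-v(S)$. Until Section 6, $v$ is submodular, so $v(T\mid S)$ is non-increasing in $S$. The *marginal prices* of a set $S$ are
$$\mu_S(a)=v(a\mid S-a),\qquad a\in S.$$

**Catalogs and payoffs.** A *catalog* is a set $C\subseteq A$. In the vendor competition (VC) game $G[C]$, vendor $i$ chooses a non-negative price for each item of $C_i$. The buyer then buys a set $X\subseteq C$ maximizing $v(X)-p(X)$, where $p(X)=\sum_{a\in X}p(a)$, and vendor $i$ earns $p(X_i)$. The game of [9] is $G[A]$.

As in [2, 9], the buyer is *maximal*: she follows a fixed rule that selects an inclusion-maximal optimal set. Our results hold for every such rule (taken to be measurable when prices are random). We call the price $v(A)+1$ *prohibitive*, since no item is bought at that price.

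**Observation 3.1.** *Suppose that the buyer buys $X$ at prices $p$ in $G[C]$.*

1. *If $a\in X$, then $p(a)\le\mu_X(a)$.*
2. *If $X\subseteq S\subseteq C$, $a\in S$ and $p(a)\le\mu_S(a)$, then $a\in X$.*

*Proof.* If (1) failed, the buyer would prefer $X-a$. For (2), suppose that $a\notin X$. Then $X\subseteq S-a$, so $v(a\mid X)\ge\mu_S(a)\ge p(a)$. Hence $X\cup\{a\}$ is also optimal, contradicting maximality. ∎

**The objective.** Payments are transfers, so the welfare of an outcome is $v(X)$, and the optimum is $v(A)$. Let $W(G)$ be the highest welfare of a pure Nash equilibrium of $G[C]$, over all catalogs $C$. The *price of peace* of a class of games is the supremum of $v(A)/W(G)$ over the class. The benchmark $v(A)$ includes the delisted items.

We will use the following result in Section 6.

**Theorem 3.2** ([2, Theorem 4]). *If each vendor has one item, the valuation is monotone (not necessarily submodular) and the buyer is maximal, then there is a pure Nash equilibrium in which all items are sold.*

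## 4 Withdrawals in the Discrete Game

In the price-moderated game of [9], each vendor only chooses a set of items to offer, and the offered set $S$ is sold at its marginal prices. Vendor $i$ therefore receives
$$r_i(S)=\sum_{a\in S_i}\mu_S(a).$$
This game may also lack a pure equilibrium [9]. We need only the part of the equilibrium condition that concerns offering less.

**Definition 4.1.** A set $S$ is *withdrawal-proof* if $r_i(S)\ge r_i(T\cup S_{-i})$ for every vendor $i$ and every $T\subseteq S_i$.

As long as his rivals charge at most marginal prices, a vendor in the VC game is in effect choosing a withdrawal.

**Lemma 4.2.** *In $G[C]$, suppose that $p(a)\le\mu_C(a)$ for every $a\in C_{-i}$. Then vendor $i$ has a best response, and it earns*
$$\max_{T\subseteq C_i} r_i(T\cup C_{-i}).$$
*If $X$ is bought under any best response, then $X_{-i}=C_{-i}$, the set $X_i$ attains this maximum, and each $a\in X_i$ costs $\mu_X(a)$.*

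*In particular, if $C$ is withdrawal-proof, then $\mu_C$ is a pure Nash equilibrium of $G[C]$ in which all of $C$ is sold.*

*Proof.* By Observation 3.1(2) with $S=C$, the buyer takes all of $C_{-i}$ whatever vendor $i$ does. So $X=T\cup C_{-i}$ for some $T\subseteq C_i$. By Observation 3.1(1), the vendor earns at most $r_i(X)$, with equality only if he charges $\mu_X$ on $T$.

Conversely, fix $T\subseteq C_i$ and put $S=T\cup C_{-i}$. Let the vendor charge $\mu_S$ on $T$ and prohibitive prices on his other items. Then $X\subseteq S$, and Observation 3.1(2) shows that all of $T$ is sold. He thus earns $r_i(S)$, which proves the claims about best responses.

At prices $\mu_C$ the buyer takes all of $C$, so vendor $i$ earns $r_i(C)$. If $C$ is withdrawal-proof, this is his best-response payoff. ∎

It remains to find a withdrawal-proof set of high value. A *layering* is a partition of $A$ into layers $D_1,\dots,D_d$, possibly empty, such that each layer contains at most one item of each vendor. Numbering each vendor's items arbitrarily gives a layering with $d=m$. For $J\subseteq[d]$, write $D_J=\bigcup_{c\in J}D_c$. Define
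$$\Phi(S)=\sum_{c=1}^d\big(v(S)-v(S\setminus D_c)\big).$$
This is the revenue of a single seller who sells each bundle $S\cap D_c$ at its marginal value.

The *harmonic lottery* draws $j\in[d]$ with probability $1/(jH_d)$, then draws a uniformly random $j$-element set $J\subseteq[d]$, and outputs $D_J$.

**Lemma 4.3.** *Every layering has the following properties.*

1. *$\Phi(S)\le v(S)$ for every $S$.*
2. *If $S'\subseteq S$ and $S'_{-i}=S_{-i}$, then $\Phi(S')-\Phi(S)\ge r_i(S')-r_i(S)$.*
3. *Under the harmonic lottery, $\mathbb E[\Phi(D_J)]=v(A)/H_d$.*

*Proof.* (1) By submodularity, the $c$-th term of $\Phi(S)$ is at most $v\big(S\cap D_c\mid S\cap(D_1\cup\dots\cup D_{c-1})\big)$. These bounds sum to $v(S)$.

(2) Each set $D_c\cap A_i$ has at most one item, so
$$r_i(S)=\sum_{c=1}^d\big(v(S)-v(S\setminus(D_c\cap A_i))\big).$$
We also have $S\setminus(D_c\cap A_i)=(S\setminus D_c)\cup(S_{-i}\cap D_c)$. Subtracting from the definition of $\Phi$ gives
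$$\Phi(S)-r_i(S)=\sum_{c=1}^d v\big(S_{-i}\cap D_c\;\big|\;S\setminus D_c\big).$$
Replacing $S$ by $S'$ leaves each set $S_{-i}\cap D_c$ unchanged and can only shrink $S\setminus D_c$. By submodularity, no term decreases. Hence $\Phi(S')-r_i(S')\ge\Phi(S)-r_i(S)$.

(3) Let $\bar v_j$ be the average of $v(D_J)$ over the sets $J$ of size $j$. We have $\Phi(D_J)=\sum_{c\in J}\big(v(D_J)-v(D_{J-c})\big)$. Deleting a uniform element from a uniform $j$-set leaves a uniform $(j-1)$-set. So, given $|J|=j$, the mean of $\Phi(D_J)$ is $j(\bar v_j-\bar v_{j-1})$. Therefore
$$\mathbb E[\Phi(D_J)]=\sum_{j=1}^d\frac{j(\bar v_j-\bar v_{j-1})}{jH_d}=\frac{v(A)}{H_d}.\qquad∎$$

**Discussion.** Since the price-moderated game may have no pure equilibrium, it does not in general have a potential in the sense of Monderer and Shapley [10]. Part (2) provides a one-sided substitute, valid only for withdrawals. This is enough for us, because a catalog prevents vendors from adding items.

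## 5 Equilibrium Analysis

We now determine the price of peace, show how the vendors can be led to an equilibrium, and ask when that equilibrium can be made unique. Unless stated otherwise, $\Phi$ refers to a fixed layering with $m$ layers.

### 5.1 Restoring pure Nash equilibria

**Theorem 5.1.** *Every VC game with a maximal, monotone submodular buyer and at most $m$ items per vendor has a catalog $C$ such that $\mu_C$ is a pure Nash equilibrium of $G[C]$, with welfare*
$$v(C)\ge v(A)/H_m.$$
*For every $m$ and $k$, the factor $H_m$ is best possible. Thus the price of peace of these games is exactly $H_m$.*

*Proof.* Let $C$ maximize $\Phi$ over all subsets of $A$. By Lemma 4.3(2), a profitable withdrawal would increase $\Phi$, so $C$ is withdrawal-proof. By Lemma 4.2, $\mu_C$ is an equilibrium in which $C$ is sold. Parts (1) and (3) of Lemma 4.3 give $v(C)\ge\Phi(C)\ge v(A)/H_m$.

For tightness, we check that delisting does not help in the harmonic example of [2, 9]. Fix $\varepsilon>0$ and define the concave function
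$$h(0)=0,\qquad h(s)=H_s+\varepsilon\quad(s\ge1).\tag{1}$$
Give every vendor $m$ items, and let $v(S)=\sum_i h(|S_i|)$. On any catalog, a vendor with a listed item can earn $1+\varepsilon$ by charging that amount for it and pricing his other items prohibitively. If he sells $s\ge2$ items, each costs at most $1/s$, so he earns at most $1$. Hence no vendor sells more than one item in a pure equilibrium, and $W(G)\le k(1+\varepsilon)$. Since $v(A)=k(H_m+\varepsilon)$, letting $\varepsilon\to0$ completes the proof. ∎

### 5.2 How much must the marketplace know?

Maximizing $\Phi$ requires knowledge of $v$. We show that the search can instead be left to the vendors.

The *delisting dynamics* start from a catalog $C^0$ with all prices zero. At each step, one vendor moves to a best response in the game on the current catalog. If his prices are already a best response, he keeps them. The buyer then makes her purchase, and every listed item that she does not buy is permanently delisted. Items that sell remain available at the next step. The order of moves and the choice among best responses are arbitrary. A *round* is a stretch of steps in which every vendor moves at least once.

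**Theorem 5.2.** *Under the assumptions of Theorem 5.1, the delisting dynamics are well defined. Within $n+1$ rounds they come to rest at a pure Nash equilibrium of the game on the remaining catalog. The welfare at every step is at least $\Phi(C^0)$. Moreover:*

1. *If $C^0$ is drawn by the harmonic lottery, which does not depend on $v$, then the minimum welfare over all steps has expectation at least $v(A)/H_m$.*
2. *With $O(m^2)$ queries to $v$, one can deterministically choose $C^0$ so that the welfare at every step is at least $v(A)/H_m$.*

*Proof.* We claim that $p\le\mu_C$ always holds on the current catalog $C$. This is true initially. Suppose that it holds when vendor $i$ moves. By Lemma 4.2, a best response exists, and the new catalog $C'$, which is the set bought, satisfies
$$C'_{-i}=C_{-i}\qquad\text{and}\qquad r_i(C')\ge r_i(C).$$
The mover's remaining items are priced at $\mu_{C'}$. Every other item has $p(a)\le\mu_C(a)\le\mu_{C'}(a)$, which proves the claim.

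Lemma 4.3(2) now gives $\Phi(C')\ge\Phi(C)$. The welfare of the step is therefore $v(C')\ge\Phi(C')\ge\Phi(C^0)$.

At most $n$ steps delist anything, so one of the first $n+1$ rounds leaves the catalog $C$ unchanged. Every vendor best-responds during that round and sells all of $C_i$. By Lemma 4.2, $C$ is withdrawal-proof, and the prices at the end of the round are $\mu_C$. This is an equilibrium in which everything sells, so nothing changes afterwards.

Part (1) follows from Lemma 4.3(3). For part (2), start with $J_m=[m]$. Obtain $J_{j-1}$ from $J_j$ by deleting the layer whose removal from $D_{J_j}$ loses the least value, and call this loss $\Delta_j$. Then $\Phi(D_{J_j})\ge j\Delta_j$, so
$$v(A)=\sum_{j=1}^m\Delta_j\le H_m\cdot\max_j\Phi(D_{J_j}).$$
Take $C^0=D_{J_j}$ for a maximizing $j$. The sets $J_j$ and the values $\Phi(D_{J_j})$ are determined by $O(m^2)$ queries. ∎

The initial cut may discard valuable items, and it is tempting to omit it. The dynamics would still converge, but the loss could grow from logarithmic to linear.

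**Proposition 5.3.** *Let $m\ge8$ be a multiple of $4$, and let $\varepsilon>0$. There is a game with two vendors, $m$ items each, and a weighted coverage valuation, in which the delisting dynamics with $C^0=A$ and alternating moves end with welfare at most $(1+\varepsilon)\frac4m\,v(A)$.*

*Proof.* Let $N=m/2$. Take blocks $B_1,\dots,B_N$ of four items each, and put $B_0=\emptyset$. Vendor 1 owns the odd blocks and moves first, and vendor 2 owns the even blocks. Fix weights $1\le w_1<\dots<w_N\le1+\varepsilon/2$.

The value of a set of items is the total weight of the elements it covers. There are groups of elements $E_1,\dots,E_N$, where $E_t$ has total weight $w_t$, and some additional private elements:

- For $t\le2$, $E_t$ has an element of weight $w_t/4$ for each $y\in B_t$, covered only by $y$.
- For $t\ge3$, $E_t$ has an element of weight $w_t/16$ for each pair $(x,y)\in B_{t-2}\times B_t$. It is covered by $y$, by each item of $B_{t-2}-x$, and by each item of $B_{t-3}$.
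- Each item covers a private element of weight $\eta$, where $0<\eta\le\varepsilon/8$ is sufficiently small.

We show by induction that step $t\le N-2$ delists exactly $B_t$. Before this step the catalog is $B_t\cup\dots\cup B_N$, and the mover owns $B_t$. By Lemma 4.2, he keeps a set that maximizes the weight covered by exactly one of his kept items and by no listed item of his rival.

The groups $E_\tau$ with $\tau<t$ are no longer covered. The rival covers $E_{t+1}$. He also covers every $E_\tau$ with $\tau\ge t+3$, since he owns one of the listed blocks $B_\tau$ and $B_{\tau-3}$. Apart from the private elements, only $E_t$ and $E_{t+2}$ matter, and the rival covers no element of these.

Suppose that the mover keeps $s$ items of $B_t$. Then $E_t$ contributes $sw_t/4$. For a fixed $y\in B_{t+2}$, the number of $x\in B_t$ for which $(x,y)$ is covered exactly once is as follows.

| $s$ | 0 | 1 | 2 | 3 | 4 |
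|---|---|---|---|---|---|
| $y$ kept | 4 | 1 | 0 | 0 | 0 |
| $y$ withdrawn | 0 | 3 | 2 | 0 | 0 |

Every entry is at most $4-s$. The two groups thus contribute at most
$$\frac s4\,w_t+\frac{4-s}4\,w_{t+2}\le w_{t+2}.$$
They contribute exactly $w_{t+2}$ if and only if $s=0$ and all of $B_{t+2}$ is kept. For small enough $\eta$, every best response makes this choice. The private elements then make the mover keep all of his later blocks, which completes the induction.

After $N-2$ steps the catalog is $B_{N-1}\cup B_N$. Its value is $w_{N-1}+w_N+8\eta\le2(1+\varepsilon)$, whereas $v(A)\ge N=m/2$. ∎

A marketplace that runs these dynamics without knowing $v$ must therefore randomize to obtain a sublinear guarantee. Starting from $A$ can lose a linear factor, and any other fixed catalog may omit the only item of value.

### 5.3 Can the equilibrium be made unique?

Theorem 5.1 does not exclude other equilibria on the same catalog. To exclude them, we return to the two simple remedies from the introduction. Each can be poor, but we show that they cannot both be poor in the same game.

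Recall that a *coarse correlated equilibrium* (CCE) is a distribution over price vectors under which no vendor gains in expectation by switching to fixed prices. Every pure or mixed Nash equilibrium is a CCE. Let $R(S)=\sum_i r_i(S)$, and let the *cartel catalog* $M$ be an inclusion-minimal maximizer of $R$.

**Lemma 5.4.** *The vector $\mu_M$ is a pure Nash equilibrium of $G[M]$, and the point mass on it is the only CCE. Its welfare is $v(M)\ge R(M)\ge v(A)/H_n$.*

*Proof.* By Observation 3.1(2), vendor $i$ secures $r_i(M)$ by charging $\mu_M$, whatever the others do. By Observation 3.1(1), the total revenue at any prices $p$ is at most $R(X)\le R(M)$. Since $M$ is minimal, it equals $R(M)$ only if $X=M$ and $p=\mu_M$.

If vendor $i$ deviates from $\mu_M$, the others keep their revenues, which leaves him at most $r_i(M)$. So $\mu_M$ is an equilibrium. In any CCE, each vendor $i$ expects at least $r_i(M)$. The expected total is then at least $R(M)$, so $p=\mu_M$ almost surely.

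Finally, $R$ equals $\Phi$ for the layering into $n$ singletons, so Lemma 4.3 gives both inequalities. ∎

**Theorem 5.5.** *Under the assumptions of Theorem 5.1, there is a catalog whose game has exactly one pure Nash equilibrium, and that equilibrium has welfare at least $v(A)/(1+\ln m)$.*

*Proof.* Among the sets with at most one item per vendor, let $T$ be an inclusion-minimal one of maximum value. Then $\mu_T(a)>0$ for every $a\in T$. The set $T$ is withdrawal-proof, so $\mu_T$ is an equilibrium of $G[T]$.

In any pure equilibrium of $G[T]$, the owner of $a$ earns at least $\mu_T(a)>0$, since he can secure that amount. Hence all of $T$ is sold and $p\ge\mu_T$. Observation 3.1(1) then forces $p=\mu_T$. Thus $G[T]$ and $G[M]$ each have a unique pure equilibrium, and it suffices to prove that
$$v(A)\le v(T)+v(M)\ln m.\tag{2}$$

We use the multilinear extension of $v$ (see [4]). Let $Z_q$ contain each item independently with probability $q$, and put $F(q)=\mathbb E[v(Z_q)]$. For $q>0$,
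$$F'(q)=\sum_{a\in A}\mathbb E[v(a\mid Z_q-a)]=\frac{\mathbb E[R(Z_q)]}{q}\le\frac{R(M)}q\le\frac{v(M)}q.$$
Integrating from $1/m$ to $1$ gives $v(A)\le F(1/m)+v(M)\ln m$.

It remains to show that $F(1/m)\le v(T)$. We replace the vendors' random sets in $Z_{1/m}$ by single items, one vendor at a time. At vendor $i$'s turn, let $g(Y)$ be the expected value when his set is $Y\subseteq A_i$ and the other vendors' sets have their current distributions. The function $g$ is monotone and submodular, and $|A_i|\le m$. So his random set $Y$ satisfies
$$\mathbb E[g(Y)]\le g(\emptyset)+\frac1m\sum_{a\in A_i}\big(g(\{a\})-g(\emptyset)\big)\le\max_{a\in A_i}g(\{a\}).$$
Replacing $Y$ by a maximizing item does not lower the expected value. We end with one item per vendor and value at least $F(1/m)$, which proves (2). ∎

By Theorem 5.1, the best factor for a unique pure equilibrium is at least $H_m$, so Theorem 5.5 is optimal up to an additive $0.43$.

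Coarse correlation can sustain high prices even in classical Bertrand competition [11]. Ruling it out has a cost that cannot be bounded in terms of $m$.

**Theorem 5.6.** *Every VC game with $n$ items and a maximal, monotone submodular buyer has a catalog with a unique CCE, whose welfare is at least $v(A)/H_n$. The factor $H_n$ is best possible, even when every vendor has one item.*

*Proof.* The first claim is Lemma 5.4. For the second, take $n$ single-item vendors and $v(S)=h(|S|)$, with $h$ as in (1). On a catalog of size $s\ge2$, the marginal prices are all $1/s$, and they form an equilibrium by Lemma 4.2.

We construct a second CCE. Let $\delta=1/(s(1+\varepsilon))$. With probability $1-\delta$, all listed vendors charge $1/s$. With probability $\delta$, a uniformly chosen listed vendor charges $1+\varepsilon$ and the others charge prohibitive prices. Each listed vendor expects $(1+\delta\varepsilon)/s>1/s$.

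A fixed price of at most $1/s$ earns at most $1/s$. A higher price earns nothing in the first event, by Observation 3.1, and at most $1+\varepsilon$ in the second. It therefore earns at most $\delta(1+\varepsilon)=1/s$ in expectation, so the distribution is a CCE.

A catalog with a unique CCE thus has at most one item and welfare at most $1+\varepsilon$, while $v(A)=H_n+\varepsilon$. Let $\varepsilon\to0$. ∎

## 6 A Wider Class: XOS Valuations

A valuation is *XOS* if it is a maximum of non-negative additive functions, and *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S$ and $T$. Monotone submodular valuations are XOS, and XOS valuations are subadditive [8]. Since Theorem 3.2 does not need submodularity, one might hope that Theorem 5.1 extends to these classes. It does not.

**Theorem 6.1.** *For games with a maximal buyer and at most $m\ge2$ items per vendor, the price of peace lies between $\sqrt m/2$ and $m$, both for XOS valuations and for monotone subadditive valuations.*

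*Proof.* For the upper bound, subadditivity implies that one of the $m$ layers has value at least $v(A)/m$. List that layer and apply Theorem 3.2.

For the lower bound, we make the buyer pay a fixed cost for using a $j$-th item from each vendor. The vendors must jointly cover this cost through discounts, and for large $j$ one of them prefers to sell $j-1$ items at nearly full price.

Take $k\ge m$ vendors with $m$ items each. Let
$$\kappa_l=\frac{k}{\sqrt m}+l\quad(2\le l\le m),\qquad \beta_j=\sum_{l=j+1}^m\kappa_l\quad(1\le j\le m).$$
Set $v_j(\emptyset)=0$ and
$$v_j(S)=\beta_j+\sum_{i=1}^k\min\{|S_i|,j\}\qquad(S\ne\emptyset).$$
Each $v_j$ is monotone and submodular, so $v=\max_j v_j$ is XOS. Also $v(A)\ge v_m(A)=km$. We will show that on every catalog, every pure equilibrium has welfare at most
$$\beta_1+k\sqrt m\le 2k\sqrt m+m^2.\tag{3}$$
Letting $k\to\infty$ then proves the theorem.

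We first describe the buyer's choice. Given a catalog and prices, let $p_{i,l}$ be vendor $i$'s $l$-th lowest price, or $\infty$ if he has fewer than $l$ listed items. Put
$$g_l=\sum_i\max\{1-p_{i,l},\,0\},\qquad U(j)=\beta_j+\sum_{l\le j}g_l.$$
Then $g_l$ is non-increasing in $l$, and $U(l)-U(l-1)=g_l-\kappa_l$.

Suppose that some item costs at most $1$. Then $U(j)$ is the maximum of $v_j(S)-p(S)$ over nonempty subsets $S$ of the catalog. It is attained by taking, among each vendor's $j$ cheapest items, those that cost at most $1$. As $U(1)>0$, the purchased set $X$ is nonempty, and every $j$ with $v(X)=v_j(X)$ maximizes $U$.

Now suppose that an equilibrium sells a set $X$ with $v(X)=v_j(X)>\beta_1+k\sqrt m$. Then $\sum_i\min\{|X_i|,j\}>k\sqrt m$, so $j>\sqrt m$ and $|X|\ge2$. Removing one item from $X$ lowers $v_j$ by at most $1$, so each item of $X$ costs at most $1$. It follows that $j$ maximizes $U$, and hence
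$$g_j\ge\kappa_j>k/\sqrt m.$$
Some vendor $i$ therefore has $j$ listed items that each cost less than $1-1/\sqrt m$. Replacing $X_i$ by these items does not lower $v_j(X)$, so it cannot lower the buyer's payment. Thus
$$p(X_i)<j-j/\sqrt m<j-1.$$

Let vendor $i$ deviate by charging $1-\delta$ for $j-1$ of his items, where $0<\delta<1$, and prohibitive prices for the rest. Denote the new quantities by primes. For $2\le l\le j-1$,
$$g'_l>g_l-1\ge g_j-1\ge\kappa_j-1\ge\kappa_l.$$
So $U'$ is strictly increasing on $\{1,\dots,j-1\}$, and the new purchase $X'$ satisfies $v(X')=v_{j'}(X')$ for some $j'\ge j-1$. If $X'$ omitted one of the deviator's $j-1$ items, adding it would raise $v_{j'}$ by $1$ at a cost of $1-\delta$. He therefore sells all of them and earns $(j-1)(1-\delta)$. This exceeds $p(X_i)$ for small $\delta$, a contradiction that proves (3). ∎

## 7 Conclusions and Future Work

With a maximal submodular buyer, delisting can always create a pure equilibrium, at a worst-case welfare cost of exactly $H_m$. If vendors best-respond myopically from zero prices, the marketplace can achieve this in expectation while knowing only who owns each item and what has sold.

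Two quantitative gaps remain. The cost of a unique pure equilibrium lies between $H_m$ and $1+\ln m$, and the price of peace for XOS valuations lies between $\sqrt m/2$ and $m$. We also do not know whether uniqueness among *mixed* Nash equilibria, which falls between Theorems 5.5 and 5.6, can be obtained at a cost that depends only on $m$.

Finally, our dynamics assume that vendors ignore the future consequences of being delisted, and our objective is total welfare. It would be interesting to allow farsighted vendors, and to determine how much of the buyer's own surplus a stable catalog can preserve.
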